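# The Bit Error Probability of LDPC Codes with Logarithmic Iteration Number: Reaching the Error Floor and Losing It Again

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) decoding of low-density parity-check (LDPC) ensembles that have degree-two variable nodes and check degrees at least three. The channel is any binary memoryless symmetric channel with finite log-likelihood ratios below the BP threshold. Under an explicit condition on the degree distributions, we determine how many iterations block length $n$ requires. After $\tau\ln n$ iterations the bit error probability is $n^{-\tau/\tau_0+o(1)}$ for $\tau\le\tau_0$, and it equals the maximum-likelihood floor $(F+o(1))/n$ for $\tau_0<\tau<\tau_1$. We then show that further iterations can undo this. For every $\delta>0$ there are such an ensemble, with widely spread check degrees, and a binary symmetric channel below threshold for which the bit error probability later climbs to at least $n^{-\delta}$. Saturating the messages at a suitable multiple of $\ln n$ prevents the climb.

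## I. Introduction

Let $\mathrm{P_b}(n,t)$ be the average bit error probability of an LDPC ensemble with degree distribution pair $(\lambda,\rho)$ and block length $n$ after $t$ iterations of BP. Density evolution gives its limit for fixed $t$ [4]. For the binary erasure channel (BEC), Mori, Kasai, Shibuya and Sakaniwa [1] computed the $1/n$ correction for regular ensembles from the neighborhoods with at most one cycle. Irregular ensembles were treated in [2].

For a general binary memoryless symmetric (BMS) channel, Montanari [3] proved at small noise that

$$\inf_t \mathrm{P_b}(n,t)=\frac{F+o(1)}{n},\qquad F=\frac12\sum_{j\ge1}\mu^jp_j. \tag{1}$$

Here $\mu=\lambda'(0)\rho'(1)$, $p_j=\Pr(Z_j<0)+\frac12\Pr(Z_j=0)$, and $Z_j$ is a sum of $j$ independent channel log-likelihood ratios (LLRs). No decoder does better.

The outlook of [1] notes that (1) appears accurate up to the threshold, and asks which iteration number is necessary and sufficient for a given block length. On the BEC an extra iteration never hurts. Other channels have no such monotonicity, so the question concerns both too few iterations and too many.

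Our main result addresses both sides.

*Under condition (C) below, at every noise level below threshold, BP reaches the floor $F/n$ after $(\tau_0+o(1))\ln n$ iterations. For some ensembles satisfying (C), a constant factor more iterations multiplies the bit error probability by $n^{1-\delta}$.*

Near the threshold, a neighborhood of depth $\tau_0\ln n$ can contain the whole graph, so neighborhoods cannot be classified by their number of cycles. Moreover, a failure of probability $1/n$ can change the answer, so statements that hold with probability $1-o(1)$ do not suffice.

Korada and Urbanke [5] showed, for regular ensembles and certain decoders with bounded messages, that the error probability stays $o(1)$ under unlimited iteration. Saturation at a fixed level is known to raise error floors [7] and, with degree-two nodes, to destroy stability [6]. We find that saturation at a logarithmic level protects the floor.

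## II. Main result

We use the standard unexpurgated ensemble with a fixed pair of polynomials $(\lambda,\rho)$, the flooding schedule, and a fair coin for ties. The all-zero word is sent, and $L$ denotes the channel LLR. Put

$$\phi(\theta)=\mathbb E e^{-\theta L},\qquad I(\theta)=-\ln(\mu\phi(\theta)).$$

Channel symmetry gives $\phi(\theta)=\phi(1-\theta)\le1$ on $[0,1]$. We assume throughout that:

- variable degrees are at least two, $\lambda_2>0$, and check degrees are at least three;
- $L$ is almost surely finite;
- the channel is *below threshold*, meaning that the density evolution error probability tends to zero and $I(1/2)>0$.

For the binary symmetric channel (BSC) and the Gaussian channel, the last assumption holds at every noise level strictly below the BP threshold [4].

For unsaturated BP we also use the condition

$$\mu>1\quad\text{and}\quad\lambda(1-\rho(1-z))>z\ \text{ for }0<z<1. \tag{C}$$

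It does not involve the channel. It holds for all $(2,d)$-regular ensembles with $d\ge3$. It also holds for any $\lambda$ with $\lambda_2>0$ when $\rho(x)=x^{d-1}$ and $d$ is large.

The function $I$ is strictly concave with its maximum at $1/2$, and $I(0)<0$ under (C). Hence $v=\max_{\theta>0}I(\theta)/\theta$ is attained at some $\theta_*\in(0,1/2)$, and $I'(\theta_*)=v$. Define

$$\tau_0=\frac1{2I(1/2)}<\tau_1=\frac1{2I(\theta_*)}.$$

**Theorem 1 (The necessary and sufficient iteration number).** *Assume (C), and let $t/\ln n\to\tau$. Then*

$$\mathrm{P_b}(n,t)=\begin{cases}n^{-\tau/\tau_0+o(1)},&0<\tau\le\tau_0,\\ (F+o(1))/n,&\tau_0<\tau<\tau_1.\end{cases}$$

*In particular, under (C), formula (1) holds at every noise level below threshold.*

**Theorem 2 (Further iterations can destroy the floor).** *For every $\delta>0$ there are an ensemble satisfying (C), a BSC below threshold, and iteration numbers with $t/\ln n\to\tau_2\in[\tau_1,\infty)$ such that $\mathrm{P_b}(n,t)\ge n^{-\delta}$ for all large $n$.*

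**Theorem 3 (Saturation preserves the floor).** *Let $\kappa>1$ satisfy $I(1/(2\kappa))>0$, and saturate the check outputs at $\pm\kappa\ln n$. Whether or not (C) holds, the bit error probability of this decoder satisfies*

$$\sup_{t\ge\tau\ln n}\big|n\,\mathrm{P_b^{sat}}(n,t)-F\big|\to0\qquad\text{for every }\tau>\frac1{2I(1/(2\kappa))}.$$

We use one result on branching random walks.

**Proposition 1 (Hammersley, Kingman, Biggins [8]).** *Consider a supercritical branching random walk whose offspring displacements $z$ satisfy $\psi(\theta)=\mathbb E\sum_ze^{-\theta z}<\infty$ for some $\theta>0$. Almost surely on survival, the least position in generation $j$, divided by $j$, tends to $\sup_{\theta>0}(-\ln\psi(\theta))/\theta$.*

## III. Outline of the proofs and basic tools

We collect the atypical parts of the graph and the noise into a small *core*, and surround it by a *zone*. Section IV shows that few bits outside the zone are wrong, provided that the messages leaving the zone are not too negative. Section V bounds those messages. Section VI deduces Theorems 1 and 3. Section VII constructs a core that hides a very negative message and releases it after decoding has otherwise succeeded.

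### A. Messages

An edge consists of two sockets $h,\bar h$. Let $m_h(s)$ be the LLR entering a node through $h$ at time $s$, and put $x_h(s)=e^{-m_h(s)}$. Variable nodes receive at integer times, with $m_h(0)=0$. Check nodes receive at half-integer times. Let $D$ be the largest degree. A *branch variable* is a variable node of degree at least three.

Put $f=n^{-\kappa}$. For unsaturated BP, $\kappa>1$ is a free parameter of the proof. Two inputs of a check combine to $(x_1+x_2)/(1+x_1x_2)$, so

$$x_{\rm out}=e^{-L}\prod_ix_i\ \text{ at a variable},\qquad x_{\rm out}\le f+\sum_ix_i\ \text{ at a check}. \tag{2}$$

At a check this gives

$$m_{\rm out}\ge\min\{\min_i m_i,\ \kappa\ln n\}-\ln D. \tag{3}$$

Without saturation, $f$ and $\kappa\ln n$ may be omitted. The check rule is odd in each input, and

$$|m_{\rm out}|\le\min_i|m_i|,\qquad m_{\rm out}\in[0,1]\cdot m_1\ \text{ if all other inputs are nonnegative}. \tag{4}$$

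A *codeword cycle* is a cycle whose variables all have degree two. Reversing the signs of its channel LLRs reverses the messages on the cycle and changes no other message.

Fix $\eta\in(0,1)$ and $0<\theta_1\le\theta_2<1/2$ with $I(\theta_1)>0$. Put

$$w_i(s)=\max\{e^{-(1-\eta)I(\theta_i)s},\ f^{\theta_i}\}.$$

**Lemma 1.** *For large $n$, the messages of either decoder on the density evolution tree satisfy $\mathbb Ex(s)^{\theta_i}\le Cw_i(s)$ and $\Pr(x(s)>y)\le1/y+D^{2s}f$.*

*Proof.* Let $b_s=\mathbb Ex(s)^{\theta_i}$ at integer times. Unsaturated messages are symmetric, so $\mathbb Ex(s)\le1$. They also satisfy $x(s)\to0$ in probability, so $b_s\to0$. For fixed $s$, the saturated $b_s$ tends to the unsaturated one as $n\to\infty$, by dominated convergence and (2). Once $b_s$ is small, (2) gives

$$b_{s+1}\le f^{\theta_i}+\rho'(1)\phi(\theta_i)\lambda(b_s)\le f^{\theta_i}+e^{-(1-\eta)I(\theta_i)}b_s.$$

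This proves the first bound.

As in [6], symmetry can be restored by reversing each saturated message with a suitable probability, at most $f$. Markov's inequality and a union bound over these reversals give the second bound. ∎

### B. Scales, records and tests

We use three lengths and one small exponent:

$$t_1=\lfloor\delta_1\ln n\rfloor,\quad r=\lfloor\delta_2\ln n\rfloor,\quad t_0=\lfloor\delta_3\ln n\rfloor,\quad \nu=n^{1+a},\qquad 1\gg\delta_1\gg\delta_2\gg\delta_3\gg a>0.$$

Each constant is chosen sufficiently small in terms of the preceding ones. The constants $C,c>0$ and those in $O(\cdot)$ do not depend on $\delta_1,\delta_2,\delta_3,a$. They may depend on the other parameters, which are fixed first. A factor "polylog" is bounded by a power of $\ln n$ that may depend on everything.

A *record* $\omega$ specifies at most $D^{4t_0}$ nodes, their channel LLRs, and some edges among them. Let $N=\Theta(n)$ be the number of edges. Given $\omega$, any $j\le n^{1/3}$ further specified edges are present with probability at most $(1+o(1))N^{-j}$.

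This yields the following *counting rule*. The conditional mean of a nonnegative sum over extensions of $\omega$ is at most twice the corresponding mean on the density evolution tree, multiplied by:

- $O(n)$ if the starting node is free;
- $O(b/n)$ for each *closing edge*, meaning a new edge that ends at one of $b$ nodes already revealed.

For a prescribed pattern of polylogarithmic size, counting sockets in the same way gives the expected number of copies up to a factor $1+o(1)$.

A *test* assigns nonnegative weights to the extensions of $\omega$ by at most $D^{3t_0}$ nodes. The total weight of the extensions that are present must have conditional mean at most $n^{-2a/3}$. The test is *passed* if this total is less than one.

We shall specify polylogarithmically many tests, and call $\omega$ *regular* if it passes them all. Thus a given record is regular with conditional probability at least $1-n^{-a/2}$. The next lemma is a form of the deletion method of Janson and Ruciński [9].

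**Lemma 2.** *With probability at least $1-n^{-2}$, some record that is present is regular.*

*Proof.* Put $j=\lceil4/a\rceil$. Consider the chains $\emptyset=\omega_0\subseteq\dots\subseteq\omega_j$ of successive extensions that are present. Give each step the sum of its weights in all tests, and each chain the product of its step weights. If no record is regular, the total weight of the chains is at least one. Successive conditioning bounds its mean by $n^{-aj/2}$. ∎

## IV. Errors away from the core

In this section and the next, the nodes of $\omega$ may send arbitrary messages. We work up to a horizon $t$. It is $\Theta(\ln n)$ for unsaturated BP, where (C) is assumed, and infinite for saturated BP.

A cycle is *short* if it avoids $\omega$ and has at most $5t_0$ edges. The *core* consists of $\omega$ and the short cycles. A walk *leaves the core* if it starts there along an edge that is neither recorded nor on a short cycle. An *outward path* is a path that leaves the core and does not meet it again.

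For unsaturated BP, tilt the law of $L$ by $e^{-\theta_*L}$. The tilted mean of $L$ is $v$. Let $v'$ be the tilted mean of $|L|$. A path through at most $t$ variables, all of degree two, is *steady* if every prefix satisfies

$$\Big|\sum_{i\le j}L_i-vj\Big|\le t_0,\qquad\Big|\sum_{i\le j}|L_i|-v'j\Big|\le t_0.$$

On the tree, the expected number of degree-two paths with $j$ variables that start at a given check socket and have a property $Q$ is

$$(\lambda_2/\mu)\,\tilde{\mathbb E}\big[e^{\theta_*(Z_j-vj)};Q\big], \tag{5}$$

where $\tilde{\mathbb E}$ is the tilted expectation. So the expected number of steady paths of each length is at most $e^{t_0/2}$.

A *probe* is an outward path of length at most $3r$, possibly continued by a steady path. For saturated BP there is no continuation. A *side input* of a probe is a message entering one of its non-core nodes along an edge not on the probe. The expected number of probes is $e^{O(r)}$.

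The first tests ensure the following.

**(T1)** The core has at most $e^r$ nodes, and the short cycles are disjoint. No non-backtracking walk that leaves the core, follows a possibly empty probe, and takes at most $4r$ further steps meets itself or the core again. On every short cycle, and on every outward path of length at most $3r$, the negative parts of the unrecorded LLRs sum to at most $Cr$.

**(T2)** If the computation tree of $x_h(t_0)$ avoids $\omega$ and repeats no node, then $x_h(t_0)\le\nu$.

For the size of the core, give each short cycle weight $e^{-r/2}$. The mean total is $e^{O(t_0)-r/2}$. For the other assertions, count the violations, each together with any short cycle from which it starts. A structural violation needs an additional closing edge, so these have mean $e^{O(r)}/n$. The LLR bound follows from $\mathbb Ee^{\max(-L,0)}\le2$, and (T2) follows from Lemma 1.

A *zone* is the union of the core and some outward paths of length at most $2r$, chosen to contain all nodes within distance $r$ of the core. It has $e^{O(r)}$ nodes. An *exit* is a message from the zone to its complement. An edge is *outer* if both its ends lie outside the zone.

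Fix $S\ge1$ such that $\sigma=S^{\theta_1}/\nu\le w_1(t)$, and put

$$A(s)=\min_i(\nu w_i(s))^{1/\theta_i},\qquad A(s,s')=\min_i(\nu w_i(s)w_i(s'))^{1/\theta_i}.$$

**Proposition 2 (Decoding outside the zone).** *Tests can be chosen so that the following holds for every regular record, every zone, and $t_0\le s\le t$. Suppose that every exit at a time $s'\in[t_0,s]$ satisfies*

$$x\le e^{-t_1}(A(s')+S). \tag{6}$$

*(a) If $s$ is an integer, at most $4\nu w_2(s)^2+4S^{\theta_1}w_1(s)$ bits outside the zone are wrong at iteration $s$.*

*(b) If $s\ge t_1$, every side input of a probe and every message entering the core at time $s$ has*

$$m\ge\theta_1^{-1}\ln(1/w_1(s))-Cr\ge M:=ct_1.$$

*Proof.* We show by induction on time that, on outer edges and at times at least $t_0$,

$$x_h(s)\le A(s)+S, \tag{7}$$

$$x_h(s)\,x_{\bar h}(s')\le A(s,s')+S\,(w_1(s)+w_1(s'))^{1/\theta_1}. \tag{8}$$

The joint bound (8) is needed because an edge that closes a cycle can be used in both directions, but supplies only one factor $1/n$.

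*Step 1: expansion.* A *seed* is a subgraph with a bounded number of *root* sockets outside the zone, each carrying a time. Expand the product of the root messages by (2), one root after another. Each term is a *diagram*, consisting of the seed with a tree attached at each root. A branch ends at a socket $h$ and time $s$ as:

- a *source*, if its message is an exit;
- otherwise a *stop*, if $\bar h$ belongs to a node already in the diagram;
- otherwise a *leaf*, if $s=t_0$.

A branch also ends, as a *constant*, when the summand $f$ is chosen. After the expansion, any leaf whose partner socket lies in the diagram is relabelled a stop. No node is expanded twice. The value of a term is the product of $e^{-L}$ over the variables of its trees and of the factors at its ends.

We abandon a tree when it acquires $J$ branch variables or $\lceil\ln^2n\rceil$ nodes. The constant $J$ is chosen after $\delta_3$ and before $a$. Let $Y(s)$ be the total value of all such trees outside the zone with root time $s$, using the true messages at unexpanded sockets. We add to the induction the claim

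$$Y(s)\le f. \tag{9}$$

The abandoned terms of a root may then be replaced by one constant end. Every remaining diagram has boundedly many ends and polylogarithmically many nodes.

*Step 2: the cost of an end.* Bound sources by (6), two stops on the same edge by (8), and all other stops by (7). Multiply out, and call a term *marked* if it uses a summand containing $S$.

We estimate $\theta_i$-th powers of unmarked terms for $i=1,2$, and $\theta_1$-th powers of marked terms. The *cost* of an end at time $s$ is its contribution to the counting rule.

- A constant costs $f^{\theta_i}\le w_i(s)$.
- The edge of a stop is a closing edge. Apart from a factor $n^a\,\mathrm{polylog}$, a single stop costs $w_i(s)$, or $\sigma$ if marked. With the same factor, two stops on one edge cost $w_i(s)w_i(s')$, or $\sigma(w_1(s)+w_1(s'))$ if marked.
- For a source, reveal the path towards the core, and around its short cycle if necessary, until it first meets a revealed node. This gives a new closing edge within $3r$ steps, and hence a factor $e^{O(r)}/n$. The factor $e^{-t_1}$ in (6) makes the cost at most $w_i(s)$, or $\sigma$ if marked.
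- Finally, reveal the computation trees of the leaves one at a time, halting each at its first collision with a revealed node. Without a collision, the cost is $Cw_i(t_0)$ by Lemma 1. With a collision, use (T2), which applies because the leaf is far from the core. The closing edge is new, unless it was the collision edge of an earlier leaf. So each such edge serves at most two leaves, and the cost is at most $\nu^{\theta_i}e^{O(t_0)}n^{-1/2}\le w_i(t_0)$. Here we used $\theta_i<1/2$.

*Step 3: summing the trees.* Fix the arrangement of branch variables and ends, and the lengths of the paths between them. There are polylogarithmically many choices.

A check followed by a degree-two variable contributes $\rho'(1)\lambda_2\phi(\theta_i)=e^{-I(\theta_i)}$. Thus a tree with $j$ nodes contributes at most $\mathrm{polylog}\cdot e^{-I(\theta_i)j/2}$ times the costs of its ends. In each tree select one end, of cost $\sigma$ if there is one, and use

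$$e^{-(1-\eta)I(\theta_i)(s-s')}w_i(s')\le w_i(s)\qquad(s'\le s).$$

For a given seed with root times $s_1,s_2,\dots$, the expected sums of the powers of the unmarked and marked terms are therefore at most

$$R\prod_jw_i(s_j)\qquad\text{and}\qquad R\,\sigma\sum_j\prod_{j'\ne j}w_1(s_{j'}), \tag{10}$$

respectively, where $R=n^{O_J(a)}\,\mathrm{polylog}$.

The powers of $n^a$ come only from stops. If the seed is a single node, a stop closes a cycle outside the zone. We therefore include only those diagrams with stops that have more than $5t_0$ nodes. Their unused factor $e^{-c\eta t_0}$ absorbs $n^{O_J(a)}$. So $R=\mathrm{polylog}$ for single-node seeds.

*Step 4: the tests.* We sum over all labelled diagrams with the closing edges described above. These sums do not depend on the choice of zone. Each test divides one such sum by the threshold stated below.

1. Use each node with one root socket at time $s$ as a seed. The thresholds are $\nu w_i(s)$ for unmarked terms and $\nu\sigma$ for marked terms. Since $(\sum y)^\theta\le\sum y^\theta$, passing gives (7).
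2. Use each variable as a seed, including its factor $e^{-L}$. One socket has time $s$ and is expanded first. The others have time $s'-\frac12$. The thresholds are $\nu w_i(s)w_i(s')$ and $\nu\sigma(w_1(s)+w_1(s'))$. Passing gives (8).
3. Use the trees defining $Y(s)$ as seeds, including their channel factors and constants. Each has at least $J$ ends or at least $\ln^2n$ nodes. Since $\sigma\le w_1(t_0)$, the expected sum of $\theta_1$-th powers is at most $nR\,(w_1(t_0)^J+e^{-c\ln^2n})$. For large $J$ and then small $a$, this is at most $f^{\theta_1}/n$. The threshold $f^{\theta_1}$ gives (9).
4. Use each probe with one side socket as a seed. The expected sum of $\theta_1$-th powers is $e^{O(r)}w_1(s)$. The threshold $e^{Cr}w_1(s)$ gives the first inequality in (b) on outer edges, for all $s\ge t_0$.

In the first two items, (10) bounds the normalized means by $n^{-a}\,\mathrm{polylog}$. So all of these are tests. For root times beyond $\ln^3n$, no leaf is reached and the functions $w_i$ are constant. Hence only polylogarithmically many tests are distinct.

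At each time we prove (9) first, then (7), and then (8) for pairs with that maximal time. The roots of the seeds for (9) have earlier times, and so does every stop that is used. The induction is therefore well founded.

*Step 5: the conclusions.* The posterior odds of a bit are the product in item 2 with $s'=s+\frac12$. At a wrong bit, either the unmarked or the marked terms sum to at least $1/2$. The thresholds in item 2 then give (a).

By (T1), the messages in (b) that are not on outer edges travel towards the core through a forest. Start from the side inputs of the nodes just outside the zone, and apply (2), (3) and the LLR bound in (T1). All messages remain positive and the total loss is $O(r)$. This proves (b). ∎

## V. Bounding the messages that leave the zone

An unsaturated check cannot send a message larger in magnitude than any of its inputs. The next proposition uses this to limit the harm that any core can do.

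**Proposition 3 (Checks limit the exits).** *Consider unsaturated BP under (C). With further tests, every regular record has a zone with the following properties.*

*(a) Every exit at a time $s\le t$ has $|m|\le C(s+t_0)$.*

*(b) If $2t_1\le s\le t$ and the conclusion of Proposition 2(b) holds at all times in $[t_1,s)$, then every exit at time $s$ has $m\ge-vt-Ct_1$.*

*Proof.* Call a check socket *slow*, or *$0$-slow*, if a steady path with $t$ variables starts there. Call it *$k$-slow* if the variable behind it has $|L|\le t_0$ and every other check of that variable has a further socket that is $(k-1)$-slow.

*Probabilities on the tree.* Let $\zeta>0$ be the probability that an infinite degree-two path starts at a socket. Then $\zeta=\lambda_2(1-\rho(1-\zeta))$, and strict concavity gives

$$\lambda_2\rho'(1-\zeta)<1. \tag{11}$$

Fix $\xi>0$. By Proposition 1, with probability $\zeta-o(1)$ there is a degree-two path with $Z_t\le(v+\xi)t$. Under the tilted law, failure of steadiness is exponentially unlikely in $t$. For small $\xi$, (5) therefore shows that with probability $1-o(1)$ all such paths are steady. So a socket is slow with probability $\zeta+o(1)$.

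Slowness can be certified by a search that reveals the steady prefixes and their one-step continuations, and gives up after $e^{t_0}$ nodes. By (5), it gives up with probability $o(1)$. Such searches certify $k$-slowness with probability $z_k+o(1)$, where

$$z_0=\zeta,\qquad z_{k+1}=\lambda(1-\rho(1-z_k)).$$

By (C), $z_k\to1$. Fix a large $k$, and put $J'=\lceil Ct/M\rceil$ with $C$ large. This number is bounded as $n\to\infty$.

*The tests.* We require the following, where a side socket is one that the path does not use.

- Every outward path of length $2r$ passes, in its second half, through a check with a $k$-slow side socket.
- Every outward path of length $r$ passes through a check with a slow side socket, or through a check with a $k$-slow side socket and then through $J'$ branch variables.

We count the paths, together with their searches, for which certification fails or a search meets a revealed node. Collisions have mean $e^{O(r)}/n$. Failures of the first requirement have mean at most $e^{O(t_0)}D^{2r}(1-z_k+o(1))^{r/2-1}\le e^{-r}$.

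For the second requirement, each check-variable step before the first certified $k$-slow socket contributes at most $D^2(1-z_k+o(1))\le1/2$. All but boundedly many later steps contribute at most $\lambda_2\rho'(1-\zeta)+o(1)$. By (11), the mean is at most $e^{-cr}$.

*The zone.* Cut each outward path immediately after its first check at distance at least $r$ that has a $k$-slow side socket.

By (4), a slow socket receives at time $s$ a message of magnitude at most the sum of $|L|$ over the first $s+\frac12$ variables of its steady path. A $k$-slow socket therefore receives magnitude at most $C(s+t_0)$. This proves (a).

For (b), follow a message along a steady path towards its slow socket. By (T1), this path is part of a probe. At time $t_1$ the message has magnitude $O(t_1)$. Afterwards the side inputs are positive, so each check multiplies it by a number in $[0,1]$. Summation by parts bounds its final magnitude by $\max_j|Z_j|+O(t_1)\le vt+O(t_1)$.

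Now follow an outward message to an exit. Each check maps $m$ to at least $\min(m,0)$, each branch variable adds at least $M$, and the channel LLRs subtract $O(r)$ in total. A slow side socket raises the lower bound to $-vt-O(t_1)$. A $k$-slow side socket raises it to $-Ct$, and $J'$ later branch variables cancel this amount. Either alternative gives (b). ∎

For saturated BP, we end the zone at the first check at distance at least $r$ on each outward path. Its exits then satisfy $|m|\le\kappa\ln n$.

Usually the core does much less harm than these bounds allow. Fix a small $\gamma>0$ before choosing the scales.

**Proposition 4 (A typical core).** *Take $\theta_1=\theta_2=\theta$ with $\kappa\theta<1$, and $S=e^{2t_1}$. For either decoder and any given record $\omega$, the following hold outside an event of conditional probability $n^{-c_0}$, for some $c_0>0$.*

*(a) If the messages leaving $\omega$ at times in $[5t_1,s)$ are nonnegative, then the conclusions of Proposition 2 hold up to time $s$.*

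*(b) Suppose that $\omega$ is empty, $\kappa\theta>1/2$ and $(1-\eta)I(\theta)\tau>1/2$. At every iteration $s\in[\tau\ln n,t]$, each wrong bit lies on a short codeword cycle whose $j$ LLRs have sum less than $\gamma j$.*

*Proof.* We may assume that $\omega$ is regular. We may also assume that every message entering a short cycle up to time $t_1$ is at least $-r$. By the counting rule and Lemma 1, this fails with probability at most $e^{O(t_1)}/n+e^{O(t_0)-r}$.

Exits up to time $6t_1$ satisfy $x\le n^\kappa$, by saturation or by Proposition 3(a). At these times $A(s)\ge n^{1/\theta}e^{-O(t_1)}$, so (6) holds. We continue by induction on time, using Proposition 2(b) at earlier times. There are two kinds of short cycle.

*Cycles with a branch variable.* Let $b\ge1$ edges leave the cycle at its variables. Trace a message backwards around the cycle using (3), until the minimum is attained off the cycle or time zero is reached. The starting value is at least $-r$, and it is at least $M$ if the trace starts after $t_1$.

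Any full or partial turn adds at least $-Cbr$. After time $t_1$, a partial turn adds at least $-Cr$ and a full turn adds at least $bM-Cr$. Since $M\gg r$, all messages on the cycle are at least $M/2$ from time $3t_1$ on.

*Codeword cycles.* To bound the messages leaving such a cycle, we may reverse its signs so that its LLR sum is nonnegative. Every arc, however many turns it makes, then has sum at least $-Cr$. By (2), the messages on the cycle are at least $-Cr$ up to time $t_1$. By (4), they remain at least $-Cr$ afterwards, with a larger $C$.

In both cases, the messages leaving the core from time $5t_1$ on are at least $-Cr$. By (4) and (T1), so are all outward messages in the zone and all exits from time $6t_1$ on. This gives (6) and proves (a).

For (b), the bound in Proposition 2(a) is less than one. Bits in the zone that are not on codeword cycles have total LLR at least $M/2-Cr>0$. On a codeword cycle with sum at least $\gamma j$, an arc with $i$ variables has sum at least $\gamma i-Cr$. Hence (2) gives

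$$x(s)\le e^{Cr}\big(e^{-M}+e^{-\gamma(s-t_1)}\big)\le e^{-M/2}$$

on that cycle, and its bits are correct. ∎

## VI. Proofs of Theorems 1 and 3

Let $X$ be the number of wrong bits, so that $\mathbb EX$ is $n$ times the bit error probability.

### A. A bound that fails with probability at most $n^{-2}$

Fix $\delta>0$, and use the regular record supplied by Lemma 2.

For Theorem 1, take $\theta_1=\theta_*$, $\theta_2$ close to $1/2$, $\eta$ small, $\kappa$ large, and $S=e^{vt+Ct_1}$. Then $S^{\theta_1}=e^{I(\theta_*)t+O(t_1)}$. The requirement $\sigma\le w_1(t)$ holds because $\tau<\tau_1$.

Propositions 2(b) and 3, applied alternately in time, establish (6) up to time $t$. Proposition 2(a) then gives

$$X\le e^{O(r)}+4\nu e^{-2(1-\eta)I(\theta_2)t}+e^{\eta I(\theta_*)t+O(t_1)}\le n^\delta\big(1+n^{1-\tau/\tau_0}\big).$$

This proves the upper bound for $\tau\le\tau_0$.

For Theorem 3, take $\theta_1=\theta_2=\theta$ slightly below $1/(2\kappa)$, $\eta$ small, and $S=n^\kappa e^{t_1}$. Then (6) is automatic, and $\sigma\le f^\theta$. At iterations beyond $\tau\ln n$ we have $w_i=n^{-\kappa\theta}$, so

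$$X\le e^{O(r)}+4n^{1+a-2\kappa\theta}+4e^{t_1}.$$

Thus, in Theorem 3 and in the second case of Theorem 1,

$$\Pr(X>n^\delta)\le n^{-2}\qquad\text{for every }\delta>0\text{ and all large }n. \tag{12}$$

### B. The constant $F$

Apply Proposition 4(b), with a fresh choice of parameters. For Theorem 1, take $\kappa=3/2$, take $\theta$ close to $1/2$, and decrease $\tau$ slightly. For Theorem 3, take $\theta$ slightly above $1/(2\kappa)$. In both cases take $\eta$ small. By (12) with $\delta<c_0$, the exceptional event contributes $o(1)$ to $\mathbb EX$.

The expected number of short codeword cycles with $j$ variables is $(1+o(1))\mu^j/(2j)$, uniformly in $j$. If the LLR sum of such a cycle is zero, reversing its signs preserves the law of the noise and reverses its decisions. Each of its bits is then wrong with conditional probability $1/2$. Therefore

$$\limsup_{n\to\infty}\mathbb EX\le\frac12\sum_{j\ge1}\mu^j\big(p_j+\Pr(0<Z_j<\gamma j)\big).$$

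Since $\Pr(Z_j<\gamma j)\le(\phi(1/2)e^{\gamma/2})^j$, the right side tends to $F$ as $\gamma\to0$. For Theorem 3, all these estimates are uniform in the iteration number.

For the converse, fix $j_0$. Overlapping codeword cycles with at most $j_0$ variables have expected number $O(1/n)$. Suppose that a decoder is told the transmitted word up to addition of a given codeword cycle with $j$ variables. It still errs on each bit of that cycle with probability at least $p_j$.

So every decoder has $\mathbb EX\ge\frac12\sum_{j\le j_0}\mu^jp_j-o(1)$. This proves Theorem 3, the second case of Theorem 1, and (1) under (C).

### C. Fewer iterations do not suffice

Let $\tau\le\tau_0$. Consider a path of $2t+1$ degree-two variables with centre $z$ and $|L_z|\le M/2$. On each half, number the variables from the centre and require

$$|Z_j+\gamma j|\le M/4\quad(j\le t),\qquad\sum_{j\ge t-t_1}|L_j|\le Ct_1.$$

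Tilt the LLRs with an exponent slightly above $1/2$, so that their mean is $-\gamma$. The requirements then hold with probability $1-o(1)$. Undoing the tilt, their probability on each half is at least $\frac12\phi(1/2)^te^{-\gamma t-M}$. So the expected number of such paths is at least

$$cn\,e^{-2I(1/2)t-2\gamma t-2M}.$$

Take one such path as the record $\omega$, with the parameters of Section VI-A. With conditional probability $1-o(1)$, all messages entering it at times in $[t_1,t]$ are at least $M$. By (2) and oddness, its checks then satisfy

$$e^{m_{\rm out}}\le e^{m_{\rm in}}+De^{-M}. \tag{13}$$

Each message reaching $z$ at time $t$ consequently satisfies

$$e^m\le e^{Ct_1+Z_{t-t_1-1}}+D\sum_{j<t}e^{Z_j-M}\le e^{-M/2}.$$

So $z$ is wrong.

It remains to bound the number of these paths that have the same centre. Every segment of a half has LLR sum at most $M/2$. Given $\omega$, Chernoff's bound shows that the expected number of degree-two paths leaving $\omega$ with such a sum is at most $e^{M/4}\,\mathrm{polylog}$. The expected number that return to $\omega$ is $o(1)$. Thus, with conditional probability $1-o(1)$, at most $e^M$ of our paths have centre $z$.

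It follows that $\mathbb EX\ge cn\,e^{-2I(1/2)t-2\gamma t-3M}$. Since $\gamma$ and $\delta_1$ are arbitrarily small, Theorem 1 is proved. ∎

## VII. Proof of Theorem 2

The construction has three parts. A small cycle accumulates a very negative message. A long path delays that message without letting it escape. The message then spreads and reaches many bits from both sides.

### A. The ensemble and the channel

Let $\delta$ be small. We prove the bound $n^{-18\delta}$, which suffices. Put $l=\lceil20/\delta^3\rceil$, choose $d$ large in terms of $l$, and let

$$\lambda(x)=\frac{x+x^2+x^{l-1}}3,\qquad\rho(x)=\frac1lx^2+\Big(1-\frac1l\Big)x^{d-1}.$$

Then $1<\mu\le d/3$. For $z\le1/10$, concavity gives $1-\rho(1-z)\ge5z$, and hence $\lambda(1-\rho(1-z))\ge5z/3$. For $0<y=1-z\le9/10$,

$$1-\lambda(1-\rho(y))\le\lambda'(1)\rho(y)\le\tfrac12(y^2+ly^{d-1})<y.$$

So (C) holds.

Use the BSC with LLRs $\pm K$, where $K=8\ln d$. Then $\phi(\theta)\le2e^{-\theta K}$ for $0\le\theta\le1/2$. In particular $\rho'(1)\phi(1/2)<1$, so the Bhattacharyya recursion contracts and the channel is below threshold.

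Put $\Lambda=\ln n/\ln d$. In Proposition 4 take $\theta=(1+\delta)/8$, $\kappa=8(1-\delta)$ and $\eta=1/2$. Then $\kappa\theta<1$ and $I(\theta)\ge\delta\ln d$. For $s\ge t_1$, the lower bound in Proposition 2(b) is at least

$$g(s)=K\min\{\delta s/3,\ (1-2\delta)\Lambda\}.$$

### B. The subgraph

Put

$$t_2=\lceil\delta\Lambda\rceil,\quad\ell=\lceil4\Lambda/\delta\rceil,\quad q=\lfloor(1-4\delta)\Lambda\rfloor,\quad T=\ell-t_2,\quad t=\ell+t_2+q+1,$$

and choose $t_1\ll t_2$. Consider the following pattern.

- A degree-three variable $u_0$ is joined by a double edge to a check $c_0$.
- A path $u_0,c_1,u_1,\dots,c_\ell,u_\ell,c_{\ell+1}$ starts at $u_0$. All the checks $c_i$ have degree three, and $u_1,\dots,u_\ell$ have degree two.
- The third neighbor of each of $c_0,\dots,c_\ell$ is its own variable of degree $l$, called a *guard*.
- The check $c_{\ell+1}$ lies on a codeword cycle $\Gamma$ with $2q+1$ variables, whose other checks have degree $d$. The variable opposite $c_{\ell+1}$ is the *target* $z$.
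- The LLRs of $u_1,\dots,u_{t_2}$ are $-K$. All other LLRs in the pattern are $+K$.

The double edge contributes a constant factor to the expected number of copies. Each step of the path contributes a factor $b_l>0$ that does not depend on $d$. For large $d$ and $n$, the expected number of copies is thus at least

$$c\,b_l^{\,\ell}\,(2d^8)^{-t_2}\,\frac{(d/4)^{2q}}n\ge n^{1-17\delta}. \tag{14}$$

Condition on one copy, and take it as the record $\omega$. With probability $1-o(1)$, the conclusions of Proposition 4 hold, and so do the following two statements.

(i) No non-backtracking walk of length at most $2(t-T)$ that leaves $\omega$ by an unrecorded edge meets itself or returns to $\omega$. Indeed $t-T\le(1-2\delta)\Lambda+3$, so the expected number of first such meetings is at most $(ld)^{t-T}\,\mathrm{polylog}/n=o(1)$.

(ii) No other copy has target $z$. The expected number of other double edges followed by $t_2$ negative LLRs is at most $O(d^{-6t_2})+d^{2t_2}\,\mathrm{polylog}/n=o(1)$. So any other copy has the same $u_0$. The degrees then determine the path to $c_{\ell+1}$, and (i) determines both paths from there to $z$.

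We show that $z$ is wrong at iteration $t$ on this event.

### C. The inputs remain large

We claim that every message entering $\omega$ at a time $s\in[t_1,t]$ is at least $g(s)$. We first prove this up to time $T$ by induction. By Proposition 4(a), it suffices to show that the messages leaving $\omega$ are nonnegative from time $5t_1$ on.

*The guards.* For $s\ge t_1$, a guard sends at least $(l-1)g(s)$ to its check at time $s+\frac12$.

Messages on $\Gamma$, and messages on the path directed towards $u_0$, have magnitude at most $K(s+1)$ at time $s$. This follows from (4), because they can be traced back to time zero through degree-two variables only. So $c_i$ sends at least $-K(s+1)$ to its guard when $i\ge1$. The two messages from $u_0$ to $c_0$ are equal, so $c_0$ sends a nonnegative message to its guard.

Since $(l-2)g(s)>K(s+1)$ for $t_1\le s\le\ell$, the messages leaving $\omega$ at the guards are positive.

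*The cycle $\Gamma$.* Consider the variable-to-check messages on $\Gamma$, together with the messages $u_i\to c_{i+1}$ at times $s\le i-t_2$. Up to time $T$, each is computed from earlier members of this family, from inputs supplied by guards or from outside $\omega$, and from a channel LLR equal to $+K$.

Let $y(s)$ be their minimum at time $s$. Then $y(s)\ge-K(s+1)$. For $s\ge t_1+1$, (3) gives

$$y(s+1)\ge\min\{y(s),\,g(s-\tfrac12)\}+7K/8. \tag{15}$$

Hence $y(s)\ge g(s)$ for $s\ge4t_1$, and the messages leaving $\omega$ at the checks of $\Gamma$ are positive. This completes the induction up to time $T$.

*After time $T$.* Compare with a system in which $\omega$ sends zero on all unrecorded edges after time $T$. Proposition 4(a) applies to that system up to time $t$. By (i), the messages entering $\omega$ agree in the two systems up to time $t$. The claim follows.

### D. The negative message

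Apply (15) with signs reversed to the messages $u_i\to c_i$ at times $s\le t_2-i+1$. All their channel LLRs are $-K$. The message from $c_1$ to $u_0$ is therefore at most $-g(s-1)+\ln d$ at times $4t_1<s\le t_2$.

Let $a_s$ be the message from $c_0$ to $u_0$, which is the same on both edges. By (4), $|a_s|\le K(s+1)^2$. For $4t_1<s<t_2$, (3) and oddness give

$$a_{s+1}\le\max\{a_s+K+\ln d-g(s-1),\ -(l-1)g(s)\}+\ln d.$$

Each decrement in the first entry is at least of order $t_1$. Their sum is of order $\delta Kt_2^2$, which dominates the initial value $O(Kt_1^2)$. Hence

$$a_{t_2}\le-(l-1)g(t_2)+O(1)\le-6K\Lambda/\delta.$$

The variable $u_0$ now sends $K+2a_{t_2}$ along the path. From then on every guard supplies at least $6K\Lambda/\delta$, and each step raises our upper bound on the message by at most $9K/8$. So the message reaches $c_{\ell+1}$ at time $T+2t_2+\frac12$ with value at most

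$$-6K\Lambda/\delta+9K\ell/8\le-K\Lambda.$$

The two messages reaching $c_{\ell+1}$ from $\Gamma$ at that time have not passed through $c_{\ell+1}$ since time $T$, because $t_2<q$. By the recursion (15), they are at least $g(T)=(1-2\delta)K\Lambda$.

Thus $c_{\ell+1}$ sends at most $-g(T)+\ln d$ in both directions around $\Gamma$. Apply (13) with $g(T)$ in place of $M$. After $q$ variables, both messages reach $z$ at time $t$ with value at most

$$-g(T)+Kq+O(\ln\ln n)\le-\delta K\Lambda.$$

So $z$ is wrong. By (ii) and (14), $\mathbb EX\ge(1-o(1))n^{1-17\delta}$, and hence $\mathrm{P_b}(n,t)\ge n^{-18\delta}$.

Finally, $t/\ln n$ tends to a limit $\tau_2\ge1/\ln d$, while $I(1/2)\ge3\ln d$. So $\tau_2>\tau_0$, and Theorem 1 forces $\tau_2\ge\tau_1$. ∎

## VIII. Numerical calculations

For the Gaussian channel with mean LLR $\bar L$, we have $\phi(\theta)=e^{-\bar L\theta(1-\theta)}$. Therefore $\theta_*=\sqrt{\ln\mu/\bar L}$, and

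$$\tau_0=\frac{2}{\bar L-4\ln\mu},\qquad\tau_1=\frac1{2\sqrt{\bar L\ln\mu}-4\ln\mu}.$$

Take the $(2,3)$-regular ensemble studied in [1], with noise variance $1/2$, so that $\bar L=4$. Then $\tau_0\approx1.63$ and $\tau_1\approx1.79$. At depth $\tau_0\ln n$ the computation tree has about $n^{1.13}$ nodes. So even in this simple example, the floor is reached only after the computation tree has become larger than the code.

## IX. Outlook

The ensembles in Theorem 2 have widely spread check degrees. We do not know whether unsaturated BP keeps the floor beyond $\tau_1\ln n$ iterations when all checks have the same degree. We also do not claim that $\tau_1$ is the exact end of the interval in Theorem 1.

Beyond $\mu>1$, condition (C) is used only in Proposition 3, to show that most messages grow at most linearly in time. Removing it would require control of messages that grow exponentially.

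Our results concern iteration numbers that grow with $n$. They do not settle the other question of [1], whether the $1/n$ coefficient at fixed $t$ converges as $t\to\infty$ on a general BMS channel.
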